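# Rates and Covariances Across the Instability of Homogeneous Excitatory Linear-Nonlinear Poisson Networks with Concave Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Loop expansions predict the spike train cumulants of linear-nonlinear Poisson networks, but they break down when an eigenvalue of the stability matrix approaches one. We determine the stationary firing rate and the summed integrated covariance on both sides of this instability.

The networks considered are excitatory and homogeneous. Their gain function is smooth and concave, vanishes at zero, and has a log-convex derivative. Their response function is bounded and decays exponentially. They may be directed, finite or infinite, and of any dimension.

Our small parameter is a version of the three-point loop integral in which the exponent 2 is raised to any $q>2$. It is evaluated at a distance from the instability set by the share of external input. When it is small, and the network is weakly driven and close to threshold, both cumulants agree with their tree-level values at a shifted threshold. The relative error is small uniformly over networks. To leading order, the shift is given by the two-point loop integral. No exponent $q<2$ suffices. If the parameter remains small at the instability itself, the result holds for arbitrarily weak input, including the phase of self-sustained activity.

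**Keywords:** Spike train cumulants; Linear-nonlinear Poisson model; Loop integrals; Ginzburg criterion

## 1 Introduction

Recordings from cortex suggest that recurrent excitation keeps neuronal activity close to an instability [1, 2]. In this regime weak inputs are strongly amplified, and spike counts fluctuate much more than those of a Poisson process.

For linear Hawkes processes, rates and covariances are known exactly [3, 4]. Both diverge when the leading eigenvalue of the connectivity reaches one. A *linear-nonlinear Poisson (LNP)* network with concave gain can operate beyond this point, but its moment equations do not close.

The loop expansion organizes the resulting corrections [5]. Kordovan and Rotter [6] evaluated the one-loop integrals in terms of the eigenvalues of the stability matrix and tested the predictions numerically. They noted that a general justification would follow from a suitable small parameter. Near the instability, weak synapses alone do not provide one, because the one-loop correction to the rate contains the diverging zero-frequency propagator. Field theory suggests that fluctuations first shift the threshold, and change the form of the cumulants only when a Ginzburg criterion is violated [7, 8].

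Rigorous results on nonlinear Hawkes processes cover contracting networks and mean-field limits [9, 10, 11]. Much more is known for oriented percolation and the contact process on spread-out lattices $\mathbb Z^d$. For $d>4$ the lace expansion proves the triangle condition [12, 13], which yields mean-field exponents [14, 15]. The shift of the critical point is computed in [16, 17]. A recent random-walk method treats several undirected models on $\mathbb Z^d$ at and below the critical point [18]. We know of no result that gives the stationary covariances of a nonlinear spiking network uniformly through its instability.

Here we prove a Ginzburg criterion for the first two integrated cumulants of homogeneous excitatory LNP networks with the concave gains specified below. It applies to finite networks and in every dimension. It determines amplitudes as well as exponents, and it includes the active phase.

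The proof has two main parts. First, the exact response to a spike is written as a sum over paths whose weights nearly factorize. A Nash inequality [19] then replaces the lace expansion. Second, the stationary network is compared with a superposition of independent subcritical cascades, and this comparison remains valid above threshold.

## 2 Spiking Model and Methods

### 2.1 Linear-nonlinear Poisson networks with concave gain

Let $V$ be a finite or countable set of neurons. Points of $\Omega=V\times\mathbb R$ are written $z=(i,t)$, with time $t(z)=t$. Integration over $\Omega$ means summing over neurons and integrating over time. We fix a point $o$ at time zero and put
$$J((i,t),(j,s))=W_{ij}\,h(t-s).$$
Composition of kernels is denoted by $*$. The spikes $N$ have intensity
$$\lambda(z)=\beta\phi(X(z)),\qquad X(z)=b+(JN)(z)=b+\int J(z,w)\,N(dw). \tag{1}$$
We call $X$ the *field*. The following assumptions hold throughout.

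**Connectivity.** The matrix $W\ge0$ has row sums one and is *homogeneous*. This means that it is invariant under a transitive group of permutations of $V$, for which every invariant nonnegative matrix has equal row and column sums. The latter condition (unimodularity) is automatic for finite networks and for networks on groups. It gives the *mass transport* identity $\int K(z,o)\,dz=\int K(o,w)\,dw$ for invariant kernels $K\geq 0$.

**Response function.** The function $h$ is a probability density on $(0,\infty)$ with $h(t)\le Ce^{-t/\tau}$. Exponential and $\alpha$-functions qualify, with or without delay.

**Gain function.** We assume $\phi\in C^3[0,\infty)$, $\phi(0)=0$, $\phi'(0)=1$ and $\kappa=-\phi''(0)>0$. The derivative $\phi'$ is positive, decreasing and log-convex. Examples are $1-e^{-x}$, $x/(1+x)$ and $\log(1+x)$.

The function $g=-\log\phi'$ is then increasing, concave and $\kappa$-Lipschitz, and $g'\ge\kappa-Cg$. For $x,v\ge0$ it follows that
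$$e^{-\kappa x}\phi(v)\le\phi(x+v)-\phi(x)\le\phi(v)\le v, \tag{2}$$
$$\tfrac\kappa2x^2-Cx^3\le x-\phi(x)\le\tfrac\kappa2x^2, \tag{3}$$
$$g(x+v)-g(x)\ge v\,(\kappa-Cg(x)-Cv). \tag{4}$$

We also replace $b$ by inputs $y(z)\ge0$ that vanish before some time. The resulting field is $X^y$, and its mean is $M_y$. All processes are built from a Poisson process on $\Omega\times\mathbb R_+$ by keeping the points below the intensity. Existence and uniqueness, also in law, are standard [9, 10]. Picard iteration shows that the spikes increase with the input, the gain and the Poisson configuration.

The *stationary network* is the increasing limit of networks started empty at time $-T$ with input $b$. Its rate $r=r(\beta,b)$ is finite when $\beta\phi'(\infty)<1$, by Jensen's inequality. Its summed integrated covariance is
$$c=\sum_j\int C_{ij}(t)\,dt=\int \operatorname{Cov}\big(X(z),X(o)\big)\,dz ,$$
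where $C_{ij}$ is the covariance of the spike trains of neurons $i$ and $j$. The second equality holds because $J$ has integral one. The ratio $c/r$ is the population Fano factor.

A *cascade* rooted at $w$ is the process with input $J(\cdot,w)$. Its mean field and mean size are
$$E_\beta(z,w)=M_{J(\cdot,w)}(z),\qquad \chi(\beta)=\int E_\beta(z,o)\,dz .$$
Thus $E_\beta$ is the exact counterpart, at the silent state, of the loop edge in [6].

We use two facts about a Poisson process $\Pi$ with intensity measure $\pi$ [20]. By *Harris' inequality*, two increasing functions of $\Pi$ are nonnegatively correlated. By *Mecke's formula*, $\mathbb E\sum_{\alpha\in\Pi}F(\alpha,\Pi)=\int \mathbb EF(\alpha,\Pi+\delta_\alpha)\,\pi(d\alpha)$ for $F\geq 0$.

### 2.2 Comparison of spike trains

We consider functionals $\Psi$ of spike configurations such that
$$|\Psi(\nu+\nu')-\Psi(\nu)|\le\int k\,d\nu'$$
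for an integrable $k$ that vanishes after some time. We call $\Psi$ *saturating* if $\Psi(\nu+\nu')-\Psi(\nu)$ is nonnegative and decreases with $\nu$.

Fix $\beta$ and an input $y$. Let $U_s(\nu)$ be the expectation of $\Psi$ when the spikes up to time $s$ are those of $\nu$ and the network evolves freely afterwards. Let $\Delta_w$ be the change of $U_{t(w)}$ caused by adding a spike at $w$ to the earlier spikes. For $\Psi=X(z)$ we write $\Delta_w(z)$.

The first lemma is an analogue of the submodularity theorem for threshold cascades [21].

**Lemma 1.** *The field $X^{y+f}$ has the law of $X^y+D$, where $D\ge0$ and $\mathbb E[D\mid X^y]\le M_f$. In particular, $M_{y+f}\le M_y+M_f$ and $0\le\Delta_w(z)\le E_\beta(z,w)$. If $\Psi$ is saturating, so is $U_s$.*

*Proof.* Using independent noise, let $D$ be the field with input $f$ and gain $\beta[\phi(X^y(w)+\cdot)-\phi(X^y(w))]$ at $w$. The two processes together have intensity $\beta\phi(X^y+D)$, which identifies their law. By (2), the gain of $D$ is at most $\beta\phi$.

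For the last claim, apply this construction after time $s$ to the inputs $y+J\nu$ and $J\nu'$. Enlarging $\nu$ enlarges the first process and, by concavity, reduces the second. Both changes reduce the increment of $\Psi$. ∎

**Lemma 2.** *Let $\tilde N$ be any point process whose intensity has bounded mean up to each finite time. Put $\tilde X=y+J\tilde N$, and evaluate $\Delta_w$ on $\tilde N$. Then*
$$\Psi(\tilde N)-U_s(\tilde N)=\int_{t(w)>s}\Delta_w\,\big[\tilde N(dw)-\beta\phi(\tilde X(w))\,dw\big]. \tag{5}$$

*Proof.* Suppose first that only finitely many neurons can spike. At a spike $w$, the function $t\mapsto U_t(\tilde N)$ jumps by $\Delta_w$. Between spikes, conditioning on the first spike of the free evolution shows that its derivative is $-\sum_i\beta\phi(\tilde X(i,t))\Delta_{(i,t)}$. Integration gives (5).

In general, silence all but finitely many neurons and let this finite set increase to $V$. The fields converge monotonically. Comparison with the linear network bounds $|\Delta_w|$ by a deterministic function that is integrable over $t(w)>s$. Dominated convergence therefore applies. ∎

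For the network itself, (5) is a martingale representation. For a cascade rooted at $o$, with $E=E_\beta$, it gives
$$\begin{aligned}\mathbb E[X(z)X(z')]&=E(z,o)E(z',o)+\mathbb E\!\int\!\lambda(v)\Delta_v(z)\Delta_v(z')\,dv\\&\le\int G(dv)\,E(z,v)E(z',v).\end{aligned} \tag{6}$$
Here $G=\delta_o+\mathbb E\lambda(v)\,dv$ has total mass $\chi(\beta)$.

### 2.3 Path representation of the response

A *path* is a sequence $\gamma=(w_0,\dots,w_n)$ with increasing times $t_0<\dots<t_n$. For fixed $w_0$, the measure
$$J(d\gamma)=\prod_{k=1}^nJ(w_k,w_{k-1})\,dw_k$$
is a probability measure. Given an input $Y$, define
$$\rho_Y(\gamma)=\int_{[0,1]^n}\mathbb E\prod_{k=1}^n\phi'\big(X^{Y+y_\gamma}(w_k)\big)\,du,\qquad y_\gamma=\sum_{j=0}^{n-1}u_jJ(\cdot,w_j).$$
This weight is at most one and decreases with $Y$ and $\beta$. We write $\rho=\rho_0$ and $a_n(\beta)=\int\rho(\gamma)J(d\gamma)$, where the integral is over paths of $n$ steps from $o$.

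**Lemma 3.** *Let $Y$ be the input after time $t(w_0)$, including the field of all earlier spikes. Then*
$$\Delta_{w_0}(z)=\sum_{n\ge0}\beta^n\int J(z,w_n)\,\rho_Y(\gamma)\,J(d\gamma). \tag{7}$$
*For $Y=0$ this represents $E_\beta$, so that $\chi(\beta)=\sum_n\beta^na_n(\beta)$.*

*Proof.* As in Lemma 2, we may take finitely many neurons. Apply (5) to the dynamics with input $y+\varepsilon f$, with $\tilde N$ generated by the input $y$. Dividing by $\varepsilon$ gives
$$\partial_\varepsilon M_{y+\varepsilon f}(z)\big|_{0}=f(z)+\beta\int f(w)\,\mathbb E\big[\phi'(X^y(w))\Delta_w(z)\big]\,dw .$$
Since $\Delta_{w_0}=M_{Y+J(\cdot,w_0)}-M_Y$, we integrate this derivative along $Y+u_0J(\cdot,w_0)$. We then expand the remaining $\Delta_w$ in the same way, conditionally on the past of $w$. By causality, inputs added later do not alter the earlier factors $\phi'$. The remainder tends to zero by comparison with the linear network. ∎

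A *cut* at $k$ divides $\gamma$ into $\gamma'=(w_0,\dots,w_k)$ and $\gamma''=(w_k,\dots,w_n)$.

**Lemma 4.** *With $E=E_\beta$, every cut satisfies*
$$\exp\Big(-\kappa\sum_{i<k<j}E(w_j,w_i)\Big)\le\frac{\rho(\gamma)}{\rho(\gamma')\rho(\gamma'')}\le1. \tag{8}$$
*Moreover,*
$$\rho(\gamma)\ge\exp\Big(-\kappa\sum_{i<j}E(w_j,w_i)\Big), \tag{9}$$
$$E(z,w)-\Delta_w(z)\le\kappa\beta\int E(z,v)\,M_Y(v)\,E(v,w)\,dv. \tag{10}$$

*Proof.* Jensen's inequality, $g(x)\le\kappa x$ and subadditivity of $M$ give (9).

Next, add $Y$ to $y_\gamma$ by Lemma 1. Since $g$ is $\kappa$-Lipschitz, the conditional Jensen inequality gives
$$\rho_Y(\gamma)\ge\rho(\gamma)\exp\Big(-\kappa\sum_{k\ge1}M_Y(w_k)\Big). \tag{11}$$
This bound also holds before integration over $u$.

For (8), fix $u$ and condition on the noise up to time $t_k$. The factors along $\gamma'$ are then determined. The future has input $y_{\gamma''}+Y$, where $Y$ consists of $y_{\gamma'}$ and the field of past spikes. Dropping $Y$ gives the upper bound.

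For the lower bound, apply (11) to $\gamma''$. The resulting exponential and the product along $\gamma'$ both decrease with the noise. Harris' and Jensen's inequalities now give the claim, because
$$\mathbb EM_Y(w_j)=M_{y_{\gamma'}}(w_j)\le\sum_{i<k}E(w_j,w_i).$$

Finally, (11) implies $\rho-\rho_Y\le\kappa\rho\sum_kM_Y(w_k)$. Insert this in (7), and use $\rho(\gamma)\le\rho(w_0,\dots,w_{k-1})\rho(w_k,\dots,w_n)$. This yields (10). ∎

The lower bound in (8) is useful where the times are not crowded. Given $c_0>0$, call an index $k$ *regular* if $|t_j-t_k|\ge c_0|j-k|$ for all $j$.

**Lemma 5.** *For every $\delta>0$ there is $c_0>0$ such that, under $J(d\gamma)$, more than $\delta n$ indices are irregular with probability at most $8^{-n}$.*

*Proof.* Each irregular index is an endpoint of an interval $[i,j]$ with $t_j-t_i<c_0(j-i)$. On the event in question, these intervals cover more than $\delta n/2$ steps. A minimal subcover splits into two families of intervals without common steps. Hence some set of $\ell>\delta n/4$ steps has total duration less than $c_0\ell$.

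For a fixed set, this has probability at most $(\|h\|_\infty c_0\ell)^\ell/\ell!\le(e\|h\|_\infty c_0)^\ell$. There are at most $2^n$ sets, so a small $c_0$ suffices. ∎

We call the paths in this event *exceptional*.

## 3 Results

### 3.1 Loop integrals and the main theorem

At distance $\sigma\in[0,1)$ from the instability, the tree-level loop edge and the two-point loop integral are
$$E^0=\sum_{n\ge1}(1-\sigma)^{n-1}J^{*n},\qquad L(\sigma)=\int E^0(z,o)^2\,dz .$$
For a finite symmetric $W$ with eigenvalues $\xi_a$ and an exponential response function, the residue formulas of [6] give
$$L(\sigma)=\frac1{|V|}\sum_a\frac{\xi_a^2}{2\tau\,(1-(1-\sigma)\xi_a)} .$$
The three-point integral has the square of the factor $1-(1-\sigma)\xi_a$ in its denominator.

We use a slightly higher power, and singular values to allow for directed networks. Let $\mu$ be the spectral measure of $W^{\mathsf T}W$ at a neuron. For finite networks, this is the empirical distribution of the squared singular values. Put
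$$\Lambda_q(\sigma)=\max_{i,j}W_{ij}+\int\frac{s}{(\sigma+1-s)^q}\,\mu(ds).$$

Define the *effective threshold* $\beta_\sigma$ by
$$\beta_*=\inf\{\beta:1/\chi(\beta)\le\sigma\},\qquad\beta_\sigma=\beta_*+\sigma .$$
For $b>0$, let $R>0$ and $m$ be given by
$$\tfrac\kappa2R^2+(\beta_\sigma-\beta)R=b,\qquad m=\sqrt{(\beta-\beta_\sigma)^2+2\kappa b}. \tag{12}$$
With $\beta_\sigma$ replaced by one, $R$ and $R/m^2$ are the leading tree-level values of $r$ and $c$ near the instability.

**Theorem.** *Fix $\phi$ and $h$ as in Section 2.1, and let $q>2$. There is a constant $C$, and for every $\delta>0$ there is $\eta_0>0$, with the following property. Let $W$ be any homogeneous network, and let $0\le\sigma\le\eta_0$ satisfy $\Lambda_q(\sigma)\le\eta_0$. Then:*

*(i) The threshold is shifted by the two-point loop integral:*
$$\Big|\beta_\sigma-1-\tfrac\kappa2L(\sigma)\Big|\le C\big(\Lambda_q(\sigma)+\sigma\big)L(\sigma).$$

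*(ii) Whenever $|\beta-\beta_\sigma|\le\eta_0$, $0<b\le\eta_0$ and $b\ge2\sigma R$,*
$$\Big|\frac rR-1\Big|\le\delta,\qquad\Big|\frac{c}{R/m^2}-1\Big|\le\delta .$$

The condition $b\ge2\sigma R$ says that external input makes up a fraction of at least about $2\sigma$ of the field. It is automatic if $\beta\le\beta_\sigma-2\sigma$ or if $\sigma=0$.

If the theorem applies with $\sigma=0$, then $\beta_c=\beta_\sigma$ is a true critical point. As $b\downarrow0$, the rate tends to zero for $\beta\le\beta_c$. For $0<\beta-\beta_c\le\eta_0$, its limit is $2(\beta-\beta_c)/\kappa$ up to relative error $\delta$. On both sides, the Fano factor has small relative error from $[(\beta-\beta_c)^2+2\kappa b]^{-1}$, uniformly as $b\downarrow0$.

#### 3.1.1 Example I: populations and lattices

Replace each neuron by a population of $K$ neurons and divide the weights by $K$. This divides $\Lambda_q$ by $K$. Every homogeneous network with $\Lambda_q(\sigma)<\infty$ and small $\sigma$ is therefore covered for large $K$.

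If $W$ is uniform on a cube of $K$ sites in $\mathbb Z^d$, then $1-|\widehat W(k)|^2\ge C^{-1}\min(1,K^{2/d}|k|^2)$. For $2q\ne d$ this gives
$$\Lambda_q(\sigma)\le CK^{-1}(1+\sigma^{d/2-q}).$$
For $d>4$ and large $K$, one may take $\sigma=0$. For $d=3$ one may take $\sigma=K^{-2+\varepsilon}$ with small fixed $\varepsilon>0$. This is far below the threshold shift, which is at least of order $1/K$. The theorem thus covers a range in which the unshifted prediction is wrong by an unbounded factor.

#### 3.1.2 Example II: no exponent below two suffices

Let $W_{ij}=1/n$ on $n$ neurons, with an exponential response function. Then $L(\sigma)=1/(2\tau n\sigma)$. Suppose the theorem held for some $q<2$, and take $\sigma=n^{-a}$ with $1/2<a<1$ and $aq<1$.

For large $n$, the theorem would apply at both $\sigma$ and $4\sigma$. Part (i) would give $\beta_\sigma-\beta_{4\sigma}\gg\sigma$. At $\beta=\beta_{4\sigma}-8\sigma$ and $b\downarrow0$, part (ii) would then give both $r/b\approx1/(8\sigma)$ and $r/b\ll1/\sigma$, a contradiction.

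### 3.2 Bounds on the exact loop edge

From now on, $\eta=\Lambda_q(\sigma)$ and $p=(2+q)/2$. Constants depend only on $\phi$, $h$ and $q$ unless indicated. Our aim is to prove
$$\sum_iE((i,t),o)\le A,\qquad E((i,t),o)\le A\eta\,(1+t)^{-p}. \tag{13}$$
In this subsection, regularity refers to Lemma 5 with $\delta=1/4$.

**Lemma 6.** *There are $\theta>0$ and $A_0$ with the following property. Let $\beta\le3/2$. Let $\rho$ be any invariant path weight with values in $(0,1]$, equal to one on paths without steps. Suppose that*

1. *$\rho(\gamma)\le\rho(\gamma')\rho(\gamma'')$ at every cut;*
2. *$\rho(\gamma)\ge e^{-\theta}\rho(\gamma')\rho(\gamma'')$ at regular cuts, and $\rho\ge e^{-\theta}$ on single steps;*
3. *$\beta^na_n\le128\,e^{-\sigma n/5}$ for all $n$.*

*Then the kernel $E$ defined by the path sum (7) satisfies (13) with $A=A_0$.*

*Proof.* **Step 1: one application of $W$.** For a probability vector $f$ on $V$, put $F(f)=(\eta/\|f\|_2^2)^{1/q}$. Say that $P$ *gains $v$ at $u$* if $F(f)\ge u$ implies $F(Pf)\ge u+v$. A doubly stochastic matrix never decreases $F$.

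We claim that $W$ gains $1/(16q)$ at every $u\le1/(8\sigma)$. For $u\le1/2$ this follows from $\|Wf\|_2^2\le\max W_{ij}\le\eta$. Otherwise, set $x=1/(8u)\in[\sigma,1/4]$. By homogeneity and the triangle inequality, the spectral projection of $f$ onto $\{W^{\mathsf T}W>1-x\}$ has squared norm at most
$$\mu((1-x,1])\le\tfrac43\eta(2x)^q\le\tfrac12\eta u^{-q}.$$
Hence $\|Wf\|_2^2\le\eta u^{-q}(1-x/2)$, which proves the claim. It also holds for $W^{\mathsf T}$, since mass transport shows that $WW^{\mathsf T}$ has the same spectral measure.

**Step 2: stability of the gain.** Let $P,P'$ be doubly stochastic, with $e^{-3\theta}P'\le P\le e^{3\theta}P'$ entrywise. If $P'$ gains $v$ at $u$, then $P$ gains $(1-C\sqrt\theta)v$ at $u$.

For $v\ge\sqrt\theta\,u$, this follows from $F(Pf)\ge e^{-3\theta}(u+v)$. Otherwise, write $P=e^{-3\theta}P'+(1-e^{-3\theta})P''$ with $P''$ doubly stochastic. By convexity,
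$$\|Pf\|_2^2/\eta\le e^{-3\theta}(u+v)^{-q}+(1-e^{-3\theta})u^{-q}\le u^{-q}\big[1-(1-C\sqrt\theta)\,qv/u\big].$$
Raising this to the power $-1/q$ gives the assertion.

**Step 3: many steps.** Fix the times of a nonexceptional path. For a block of consecutive steps, sum $\rho\prod W$ over the intermediate neurons. The resulting matrix is invariant, so it is a multiple of a doubly stochastic matrix $P$. At a regular cut, $P$ lies within factors $e^{\pm\theta}$ of the product of the matrices of the two parts.

At least $n/2$ steps have two regular endpoints. For $n\ge4$, let $l$ be maximal with $2^{l+1}\le n/2$ and $2^l\le1/\sigma$. Divide the path at regular indices into $2^{l+1}$ blocks, each containing such a step. Each block matrix lies within $e^{\pm3\theta}$ of a product $P'WP''$ with $P',P''$ doubly stochastic. For small $\theta$, it therefore gains $v_0=1/(32q)$.

Choose $\theta$ so that also $2(1-C\sqrt\theta)\ge2^{p/q}$. By Step 2 and induction, $2^j$ consecutive blocks gain $2^{jp/q}v_0$ at every $u\le1/(8\sigma)-(2^j-1)v_0$.

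Take $j=l$ and $u=0$. The columns of the matrix of either half of the path then have squared norm at most $C\eta2^{-lp}$. Transposition gives the same bound for the rows. By Cauchy–Schwarz, the matrix of the whole path satisfies
$$\max_{i,j}(WP)_{ij}\le C\eta\,(1+n)^{-p}e^{\sigma n/5}. \tag{14}$$
For $n<4$, this follows from $(WP)_{ij}\le\eta$, which holds for every path.

**Step 4: the mass at a given time.** Put $\zeta=\beta e^{\sigma/5}\le2$. Let $H$ be the measure on $[0,\infty)$ that gives weight $\zeta^n\rho(\gamma)J(d\gamma)$ to the final time $t_n$, summed over $n$. Then $H[0,T]\le C(1+T)$. Indeed, each $n\le4e\|h\|_\infty T$ contributes at most $128$, and each larger $n$ contributes at most $(2\|h\|_\infty T)^n/n!\le2^{-n}$.

Let $k(t)=e^{-t/\tau}\mathbf 1_{t\ge0}$ and $\bar H=H*k$. For $0<s<t$, split each path at the step crossing time $s$, if there is one. Assumption 1 and $h\le Ck$ give
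$$\bar H(t)\le\bar H(s)\,\big[1+C\,(k*\bar H)(t-s)\big].$$
Both $\bar H$ and $k*\bar H$ have integral at most $C(1+t)$ over $[0,t]$. For $t\ge1$ we can therefore choose $s$ so that both factors are bounded. For $t\le1$ we use $\bar H(t)\le H[0,1]$. Thus $H*h\le C$, which proves the first bound in (13).

**Step 5: summation.** We have $h^{*(n+1)}(t)\le C^{n+1}e^{-3t/(4\tau)}$. For small $c_1>0$, it follows that
$$\sum_{n<c_1t}2^nh^{*(n+1)}(t)\le Ce^{-t/(2\tau)}. \tag{15}$$
Paths with $n<c_1t$ therefore contribute at most $C\eta e^{-t/(2\tau)}$ to $E((i,t),o)$. Exceptional paths with $n\ge c_1t$ contribute at most $C\eta4^{-c_1t}$. By (14) and Step 4, the remaining paths contribute at most $C\eta(1+t)^{-p}$. ∎

The exact two-point and three-point loop integrals are
$$T_2=\int E(z,o)^2\,dz,\qquad T_3=\int (E*E)(z,o)\,E(z,o)\,dz .$$
Since $p>2$, the bounds (13) with $A\geq 1$ imply $T_2+T_3\le CA^3\eta$.

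**Proposition 7.** *If $\eta$ is small, then $\beta_*\le1+C\eta$. For all $\beta\le\beta_*$, the kernel $E_\beta$ satisfies (13) with a fixed $A$, and*
$$(1-C\eta)(\beta_\sigma-\beta)\le1/\chi(\beta)\le\beta_\sigma-\beta. \tag{16}$$

*Proof.* Let $\beta'<\beta$. Apply (5) with dynamics $\beta$ to a cascade with gain $\beta'$. This gives
$$0\le E_\beta-E_{\beta'}\le(\beta-\beta')\,E_\beta*E_{\beta'}. \tag{17}$$
Iterating shows that $1/\chi$ is decreasing and 1-Lipschitz.

We next adapt the differential inequality of [14]. Assume $\chi(\beta)<\infty$, and exchange the roles of the two gains in (5). With $X$ the field of a $\beta$-cascade,
$$\chi(\beta)-\chi(\beta')=(\beta-\beta')\iint\mathbb E\big[\phi(X(w))\,\Delta^{\beta'}_w(z)\big]\,dw\,dz .$$
Insert (10), and bound $M_Y(v)$ by the conditional mean of $X(v)$ given the past of $w$. Then (3) and (6) yield
$$\frac1{\chi(\beta')}-\frac1{\chi(\beta)}\ge(\beta-\beta')\big(1-\tfrac\kappa2T_2-\kappa\beta T_3\big), \tag{18}$$
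where $T_2$ and $T_3$ are evaluated at $\beta$.

Let $A(\beta)$ be the smallest constant in (13). It is continuous for $\beta<\min(\beta_*,3/2)$. On bounded time intervals this follows from (17). For large times, finiteness of $\chi$ and submultiplicativity of $a_n$ imply that $\beta^na_n$ decays exponentially. Together with (15), this gives exponential decay of $\sum_iE_\beta((i,t),o)$, locally uniformly in $\beta$.

Enlarge $A_0$ so that $A_0\geq 1$ and $A(0)\le A_0$. We show that $A(\beta)\le2A_0$ implies $A(\beta)\le A_0$ when $\eta$ is small. By (8), (9) and $\sum_l l(1+c_0l)^{-p}<\infty$, assumptions 1 and 2 of Lemma 6 hold.

For assumption 3, first let $\beta\ge1$ and $n\ge2$, and put $\beta'=\beta(1-1/n)$. Since $a_k$ decreases with $\beta$, (18) gives
$$\sum_{k\le n}\beta^ka_k(\beta)\le4\chi(\beta')\le8n .$$
As in [22], submultiplicativity turns this average bound into a pointwise one. Some $k$ satisfies $\beta^ka_k+\beta^{n-k}a_{n-k}\le16$, so $\beta^na_n\le64$. This bound is trivial for $\beta<1$ or $n<2$.

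If $\sigma>0$, then $\chi\le1/\sigma$ provides an $n_0\le3/\sigma$ with $\beta^{n_0}a_{n_0}\le1/2$. Submultiplicativity now gives assumption 3.

By continuity, $A(\beta)\le A_0$ throughout. Taking $\beta'=0$ in (18) shows that $\beta_*\le1+C\eta<3/2$. The bounds extend to $\beta_*$ by (17). Finally, (16) follows from $1/\chi(\beta_*)=\sigma$, the Lipschitz bound and (18). ∎

### 3.3 One-loop correction to the threshold

We now prove part (i). For a cascade with $\beta<\beta_*$, we have $\chi-1=\beta\int\mathbb E\phi(X)$. Equivalently,
$$\beta-1+\frac1\chi=\frac\beta\chi\int\mathbb E\big[X(z)-\phi(X(z))\big]\,dz. \tag{19}$$

**Second moment.** By (6), $\int\mathbb EX^2\le\chi T_2$. For the reverse bound, use $\Delta^2\ge E^2-2E(E-\Delta)$ in the identity in (6). By (10), the loss is at most
$$2\kappa\beta^2\iint\mathbb E[X(w)X(v)]\,E(v,w)\Big(\int E(z,v)E(z,w)\,dz\Big)\,dv\,dw\le C\chi T_3T_2 .$$
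Thus $\int\mathbb EX^2=\chi T_2(1+O(\eta))$.

**Third moment.** The martingale of conditional means of $X(z)$ has jumps $\Delta_w(z)\le E(z,w)$. Itô's formula for its cube gives
$$\mathbb EX(z)^3\le\int G(dw)\,E(z,w)^3+3\beta\int\mathbb E[X(w)X(z)]\,E(z,w)^2\,dw .$$
We integrate over $z$ and use (6), mass transport and Cauchy–Schwarz. This gives
$$\int\mathbb EX^3\le\chi T_2\,(\sup E+3\beta T_2)\le C\eta\chi T_2 .$$

Insert these estimates and (3) in (19), and let $\beta\uparrow\beta_*$. We obtain
$$\beta_\sigma-1=\tfrac\kappa2\beta_*T_2\,(1+O(\eta)). \tag{20}$$
In particular, $\beta_*=1+O(\eta+\sigma)$.

**Comparison with the tree-level integral.** At $\beta_*$, the identity $E=J+\beta_*J*\mathbb E\phi(X)$ can be rewritten as
$$E-E^0=E^0*\Theta,\qquad\Theta=\beta_*\mathbb E\phi(X)-(1-\sigma)E .$$
By (3) and (20), $|\Theta|\le CT_2E+C\,\mathbb EX^2$. By (6) and (13), its integral up to time $t$ is at most $CT_2(1+t)$.

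Lemma 6 with $\rho\equiv1$ and $\beta=1-\sigma$ shows that $E^0$ also satisfies (13). Hence $\sum_i|E-E^0|((i,t),o)\le CT_2(1+t)$, and
$$|T_2-L(\sigma)|\le\int|E-E^0|\,(E+E^0)\le C\eta T_2\int_0^\infty(1+t)^{1-p}\,dt\le C\eta T_2 .$$
Together with (20), this proves part (i). ∎

### 3.4 Comparison with independent cascades

Fix a small $\delta>0$. We write $o(1)$ for quantities that tend to zero with $\eta$, $\sigma$, $|\beta-\beta_\sigma|$ and $b$, at fixed $\delta$ and uniformly in the network. We take these four parameters sufficiently small and assume $b\ge\sigma R$.

Equation (12) gives
$$m=\beta_\sigma-\beta+\kappa R=b/R+\kappa R/2 .$$
Thus $m$, $R$ and $b/R$ are $o(1)$, and $\kappa R\le2m$. Define
$$\beta_1=\beta-\kappa R/2=\beta_\sigma-b/R,\qquad\beta_2=\beta-\kappa R=\beta_\sigma-m .$$
Both gains are at most $\beta_*$ and have finite $\chi$, even if $\beta$ is above threshold.

Put $\tilde R=(1-\delta)R$ and $I=\tilde R/\chi(\beta_1)$. By (16), $I\le(1-\delta)b$. Therefore
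$$I\le\beta\phi(b),\qquad\beta_1\le\beta\int_0^1e^{-\kappa(b+u\tilde R)}\,du,\qquad\beta_2\le\beta e^{-\kappa(b+\tilde R)}. \tag{21}$$

We construct a Poisson cluster process, as for the linear model [23], but with nonlinear cascades as clusters. After time $-T$, place root spikes at rate $I$. Give each root an independent cascade with gain $\beta_1\phi$ and field $X_\alpha$. Put $Z=\sum_\alpha X_\alpha$.

Then $\mathbb EZ(z)\uparrow\tilde R$ as $T\to\infty$. By (6) and (13),
$$\operatorname{Cov}(Z(z),Z(z'))\le R\int E_{\beta_1}(z,v)E_{\beta_1}(z',v)\,dv\le CR\eta\,\big(1+|t(z)-t(z')|\big)^{1-p}. \tag{22}$$

Let $y$ be a bounded input supported on positive times. Add an independent process with input $y$, gain $\beta_2\phi$ and field $Y$. Let $\tilde N$ consist of all these spikes.

**Lemma 8.** *Let $\Psi$ be saturating, and let $U_s$ refer to gain $\beta\phi$ and input $b+y$. Let $s\ge-T$, and let $H\ge0$ be a bounded decreasing function of the spikes up to time $s$. Then*
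$$\mathbb E\big[H\,\Psi(\tilde N)\big]\le\mathbb E\big[H\,U_s(\tilde N)\big].$$

*Proof.* The intensity of $\tilde N$ is $\tilde\lambda=I+\beta_1\sum_\alpha\phi(X_\alpha)+\beta_2\phi(Y)$. By Lemma 1, $B=H\Delta_w$ is nonnegative and decreasing in $\tilde N$. By (5), it suffices to show at each $w$ that
$$\mathbb E[\tilde\lambda B]\le\beta\,\mathbb E[\phi(b+Z+Y)B].$$

Give the cascades independent uniform labels $u_\alpha\in[0,1]$. Let $Z^u$ be the total field of those with label below $u$, so that $\mathbb EZ^u\le u\tilde R$. Adding the fields in the order of their labels and using (2), we find
$$\phi(b+Z+Y)\ge\phi(b)+\sum_\alpha e^{-\kappa(b+Z^{u_\alpha})}\phi(X_\alpha)+e^{-\kappa(b+Z)}\phi(Y).$$

Multiply the sum by $B$ and apply Mecke's formula. For a fixed added cascade and fixed $Y$, both $e^{-\kappa Z^u}$ and $B$ decrease with the Poisson process of cascades. Harris' and Jensen's inequalities, followed by Mecke's formula in reverse, give
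$$\mathbb E\Big[B\sum_\alpha e^{-\kappa Z^{u_\alpha}}\phi(X_\alpha)\Big]\ge\int_0^1e^{-\kappa u\tilde R}\,du\;\mathbb E\Big[B\sum_\alpha\phi(X_\alpha)\Big].$$
Conditioning on $Y$ similarly gives $\mathbb E[Be^{-\kappa Z}\phi(Y)]\ge e^{-\kappa\tilde R}\,\mathbb E[B\phi(Y)]$. Now (21) completes the proof. ∎

We use this comparison to bound the response of the stationary network $N$. Let $a_n(N)$ be the total weight in (7) of paths of $n$ steps from $o$, given the past of $N$. Put
$$S_{\beta'}=\sum_n(\beta')^na_n(N).$$
Here the weights $a_n(N)$ are always computed at $(\beta,b)$. In particular, $S_\beta=\int\Delta_o(z)\,dz$.

**Proposition 9.** *For $0\le\delta'\le1/10$ and $\beta'=\beta+\delta'm$,*
$$\|S_{\beta'}\|_{L^2}\le\frac{1+C(\delta+\delta')}{m}. \tag{23}$$

*Proof.* Apply Lemma 5 with the present $\delta$. Fix a nonexceptional path $\gamma$ and its parameters $u_j$, and take $y=y_\gamma$. Let
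$$\Phi(\nu)=\prod_{k=1}^n\phi'\big((b+y+J\nu)(w_k)\big).$$
Let $Q(\nu)$ be the expectation of $\Phi$ when the spikes up to time zero are those of $\nu$.

**Replacing the network by cascades.** Since $\phi'$ is positive, decreasing and convex, $-\Phi$ is saturating. By Lemma 1, so is $-Q$. Since $Q\ge0$, the same holds for $-Q^2$.

We use Lemma 8 twice. First take $\Psi=-Q^2$, $H=1$ and $s=-T$, recalling that $N$ contains the network started at $-T$. Then take $\Psi=-\Phi$, $H=Q$ and $s=0$. This gives
$$\mathbb EQ(N)^2\le\mathbb EQ(\tilde N)^2\le\mathbb E\big[Q(\tilde N)\Phi(\tilde N)\big].$$
As $Q(\tilde N)$ does not depend on $Y$, Cauchy–Schwarz yields
$$\|Q(N)\|_{L^2}\le\mathbb E_Y\big[(\mathbb E_Z\Phi(\tilde N)^2)^{1/2}\big]. \tag{24}$$

**Averaging over the cascades.** Write $Y_k=Y(w_k)$ and $Z_k=Z(w_k)$. Let $\mathcal K$ be the set of regular indices in $\{1,\dots,n\}$, so that $|\mathcal K|\ge(1-\delta)n$. Then $\Phi(\tilde N)^2\le\Phi_0^2e^{-\Gamma(Z)}$, where
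$$\Phi_0=e^{-\sum_{k=1}^n g(Y_k)},\qquad\Gamma(Z)=2\sum_{k\in\mathcal K}\big[g(Y_k+Z_k)-g(Y_k)\big].$$

We follow the proof of Janson's inequality [24]. Let $\pi$ be the intensity measure of the cascades, and put $D_\alpha=\Gamma(Z^u+X_\alpha)-\Gamma(Z^u)$. This increment decreases with $Z^u$ and is at most $2\kappa\sum_{\mathcal K}X_\alpha(w_k)$. Mecke's formula and Harris' inequality give
$$-\frac d{du}\log\mathbb E_Ze^{-\Gamma(Z^u)}\ge\int\mathbb E_Z\big[1-e^{-D_\alpha}\big]\,\pi(d\alpha).$$
Using $1-e^{-x}\ge x-x^2/2$ and integrating over $u$, we obtain
$$\log\mathbb E_Ze^{-\Gamma(Z)}\le-\mathbb E_Z\Gamma(Z)+2\kappa^2\sum_{k,l\in\mathcal K}\operatorname{Cov}(Z_k,Z_l).$$

By (22), regularity and $p>2$, the double sum is at most $o(1)R|\mathcal K|$. Also, $\mathbb EZ_k^2=o(1)R$. We bound $\mathbb E_Z\Gamma$ from below by (4) and let $T\to\infty$. Then (24) becomes
$$\|Q(N)\|_{L^2}\le e^{-(1-3\delta)\kappa Rn}\;\mathbb E_Y\Phi_0^{1-CR}.$$

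**Summing over paths.** By Jensen's inequality, the average of the last expectation over $\gamma$ and $u$ is at most $a_n(\beta_2)^{1-CR}$. By (9), (13) and Jensen's inequality again,
$$-\log a_n(\beta_2)\le C\eta n\int_0^\infty\sum_{l\ge1}h^{*l}(t)\,(1+t)^{-p}\,dt\le C\eta n .$$
Including the exceptional paths, we conclude that
$$\|a_n(N)\|_{L^2}\le a_n(\beta_2)\,e^{-(1-4\delta)\kappa Rn}+8^{-n}.$$

We have $\beta'e^{-(1-4\delta)\kappa R}\le(1+\varepsilon)\beta_2$ with $\varepsilon=(2\delta'+10\delta)m$. Submultiplicativity gives $\sum_n\binom nj\beta_2^na_n(\beta_2)\le\chi(\beta_2)^{j+1}$. Hence
$$\|S_{\beta'}\|_{L^2}\le\frac{\chi(\beta_2)}{1-\varepsilon\chi(\beta_2)}+2 .$$
By (16), $\chi(\beta_2)=(1+o(1))/m$. This proves (23). ∎

### 3.5 Rate predictions

Take $y=0$, $H=1$, $s=-T$ and $\Psi(\nu)=(J\nu)(o)$ in Lemma 8. Letting $T\to\infty$ gives
$$r\ge(1-\delta)R. \tag{25}$$

For the upper bound, let $\beta'\ge\beta$ and $b'\ge b$. Apply (5) with dynamics $(\beta',b')$ to the stationary network at $(\beta,b)$. The quantity $U_{-T}(N)$ is at least $U_{-T}(\emptyset)$, which tends to $r(\beta',b')$. Path weights decrease with gain and input. Mass transport therefore gives
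$$r(\beta',b')-r(\beta,b)\le\beta'(b'-b)\,\mathbb ES_{\beta'}+(\beta'-\beta)\,\mathbb E\big[\phi(X(o))S_{\beta'}\big]. \tag{26}$$
By Harris' inequality, the last expectation is at most $(r/\beta)\,\mathbb ES_{\beta'}$.

From (12) we have $\partial_bR=\partial_\beta\log R=1/m$. Hence (23) and (26) show that $r$ is locally Lipschitz in the region considered, with
$$\partial_br\le(1+C\delta)\,\partial_bR,\qquad\partial_\beta\log r\le\partial_\beta\log R+C\delta/m. \tag{27}$$

Put $b'=b+\delta R^2$. We integrate (27) first from $(\beta_2,0)$ to $(\beta_2,b')$, and then to $(\beta,b')$. The condition $b\ge\sigma R$ holds along this route. On the first segment, this is because $\beta_2\le\beta_*$. On the second, it is because $b/R$ increases with input and decreases with gain.

The rate tends to zero at the starting point, since (26) applied to the empty network gives $r(\beta_2,x)\le\beta_2x\,\chi(\beta_2)$. The second segment has length $\kappa R$, and along it $m\ge\sqrt{2\kappa\delta}\,R$. Finally, $R(\beta,b')\le(1+C\delta)R$. It follows that
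$$r\le r(\beta,b')\le(1+C\sqrt\delta)R. \tag{28}$$

### 3.6 Covariance predictions

Write $S=S_\beta$ and $\lambda=\lambda(o)$. Harris' inequality and (23) give
$$\mathbb E[\lambda S^2]\le r\,\mathbb ES^2\le(1+C\delta)\,r/m^2. \tag{29}$$

Apply (5) to the stationary network and let $s\to-\infty$. The conditional mean of $X(z)$ tends to a constant, by tail triviality of the Poisson noise. The stochastic integral converges in $L^2$, by (29), mass transport and $\Delta_o(z)\le S\sup J$. Hence
$$\operatorname{Cov}(X(z),X(o))=\mathbb E\int\lambda(w)\Delta_w(z)\Delta_w(o)\,dw .$$
Integration over $z$ and mass transport give $c=\mathbb E[\lambda S^2]$. Thus (28) and (29) provide the upper bound on $c$.

For the lower bound, assume $b\ge2\sigma R$. Put $\delta'=\delta^{1/4}$ and $\beta'=\beta+\delta'm$. Then $R(\beta',b)\le2R$, so (25) applies at $(\beta',b)$. Since $R$ is convex in $\beta$, we also have $R(\beta',b)\ge(1+\delta')R$. From (25), (26) and (28),
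$$\mathbb E\big[\phi(X(o))S_{\beta'}\big]\ge(1-C\delta^{1/4})\,R/m .$$

The difference $S_{\beta'}-S$ decreases with the noise. Harris' inequality, convexity of $S_{\beta'}$ in $\beta'$, and (23) give
$$\mathbb E\big[\phi(X(o))(S_{\beta'}-S)\big]\le\frac r\beta\cdot10\delta'\;\mathbb ES_{\beta+m/10}\le C\delta^{1/4}R/m .$$
Therefore $\mathbb E[\lambda S]\ge(1-C\delta^{1/4})R/m$. By Cauchy–Schwarz,
$$c\ge\frac{(\mathbb E[\lambda S])^2}{r}\ge(1-C\delta^{1/4})\frac R{m^2}.$$
Since $\delta$ was arbitrary, this completes the proof of part (ii). ∎

## 4 Conclusions and Discussion

For homogeneous excitatory networks with the gains considered here, the two loop integrals of Kordovan and Rotter play different roles. The two-point integral gives the leading displacement of the instability. The three-point integral, with a slightly raised exponent, controls whether this displacement accounts for the nonlinear corrections to the rate and the summed covariance.

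Expanding $R$ to first order in the displacement gives the correction $-\kappa L(\sigma)R/(2m)$, which has the form of the one-loop rate correction in [5, 6]. Equation (12) remains accurate when this correction is much larger than the rate itself. Very close to threshold, the exact $\beta_\sigma$ must be used in (12). Its one-loop value suffices as long as the error in part (i) is small compared with $m$.

Two features of the proof may be useful elsewhere. The factorization (8) holds path by path, so no Fourier analysis or lattice geometry is needed. Lemma 8 describes a network above threshold through cascades below threshold, which gives access to fluctuations in the active phase.

Several questions remain open. We do not settle the endpoint $q=2$, and we do not treat cumulants beyond second order. Monotonicity and concavity are essential to the argument, so inhibition and the rectified quadratic gain simulated in [6] are not covered. In heterogeneous networks the threshold shift varies between neurons. Lemmas 1–4 do not require homogeneity and may provide a starting point for that case.

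## Abbreviations

LNP, linear-nonlinear Poisson
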